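# MNL-Bandits with Independent Demand: Minimax Regret through Nested Assortments

Claude

*Autonomous unpublished manuscript*

## Abstract

Some customers substitute among the products on display, while others want one product and leave if it is missing. The mixture of the Multinomial Logit (MNL) and independent demand models captures both kinds. Its best assortment can be computed efficiently when the parameters are known, but the cost of learning them has, to our knowledge, remained open. We determine this cost up to logarithmic factors under a regularity condition on the MNL segment. With $N$ products, $T$ customers and prices in $[\rho,1]$, the minimax regret is

$$\tilde\Theta\big(\min\{T,\ N^{1/3}T^{2/3},\ (N/\rho)^{2/5}T^{3/5},\ N\sqrt T\}\big),$$

against $\Theta(\sqrt T)$ for MNL alone. The exponent $3/5$ comes from the nested structure behind the compact linear program that Zhang, Yang, Wu and Zhang (2022) use for MNL-bandits. This structure makes the union of two good assortments good, so unions are cheap experiments. We also show that the exponent cannot be attained when a cardinality limit forbids unions.

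## 1 Introduction

A retailer who drops a product recovers some of its sales through other products and loses the rest. Choosing an assortment requires knowing how the sales divide. The MNL model assumes that every customer is willing to substitute, and the independent demand model assumes that none is. Cao, Rusmevichientong and Topaloglu (2023) mix the two, which gives each product its own share of loyal buyers.

In practice the mixture must be learned from sales, and a sale does not reveal which kind of customer made it. The two sources of demand for a product can be separated by changing the competition it faces. However, large changes to a good assortment usually cost revenue. The standard MNL estimator, which counts purchases between two no-purchases, is also biased in the mixture.

Our starting point is the policy of Zhang et al. (2022) for MNL-bandits with inventories and limited switches. They add a nonnegative bonus to each MNL purchase probability, which produces probabilities of exactly the mixture form. Following Cao et al., they reduce the resulting exponential linear program (LP) to a compact one whose solutions are nested assortments. They then offer the few assortments of a basic solution in consecutive runs.

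In that work, nesting saves computation. In this paper we use it to gain information. If two nearly optimal assortments of similar total weight differ substantially, their union is nearly optimal and has substantially more competition. If they differ little, a short warm start already tells them apart. Balancing these two cases gives the optimal regret.

### 1.1 Literature Review

**Offline assortment optimization.** Cao et al. (2023) solve the mixture model with known parameters, and the compact LP originates with them. Barré et al. (2023) obtain related supermodularity and nesting results under visibility constraints. Neither paper gives a regret bound.

**Online assortment optimization.** Under MNL, the minimax regret is $\Theta(\sqrt T)$ without constraints (Chen, Wang and Zhou, 2021). With a cardinality limit of at most $N/4$, it is $\tilde\Theta(\sqrt{NT})$ (Agrawal et al., 2019; Chen and Wang, 2018). Dong et al. (2020) attain the latter rate with few switches.

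Chen, Krishnamurthy and Wang (2024) allow customers who do not follow MNL, but treat them as outliers and pay regret linear in their number. Other extensions cover Markov chain choice (Li et al., 2025) and position effects (Chen et al., 2026). We know of no published regret analysis of the mixture. Treating assortments as unrelated arms gives $O(\sqrt{2^NT})$.

**Structured bandits.** We use optimal design (Kiefer and Wolfowitz, 1960), phased elimination and hypercube lower bounds (see Lattimore and Szepesvári, 2020). Warm starts that control curvature are familiar from logistic bandits (Jun et al., 2021). Costly informative actions also produce a $T^{2/3}$ regime in sparse linear bandits (Hao, Lattimore and Wang, 2020).

### 1.2 Our contributions

- We give upper and lower bounds on regret that match in $N$, $T$ and $\rho$, up to a factor $O(\log^2T)$.
- For a constant price range and $N\le T\le N^6$, the rate is $N^{2/5}T^{3/5}$. Inside this range it beats both the explore-then-commit bound $N^{1/3}T^{2/3}$ and the linear-bandit bound $N\sqrt T$.
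- Our policy makes $O(N\log T)$ switches. It runs in polynomial time except in the $N\sqrt T$ regime, where our polynomial-time variant loses a factor $\sqrt N$.
- With a cardinality limit, we prove a lower bound of order $\min\{T,N^{1/3}T^{2/3},N\sqrt T\}$ even for a constant price range.

## 2 Problem Formulation

The products $\mathcal N=\{1,\dots,N\}$ have known prices $1\ge r_1\ge\dots\ge r_N\ge\rho>0$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$.

A customer follows the MNL model with weights $v_i\ge0$ with probability $\beta$. She wants only product $i$ with probability $\lambda_i\ge0$, where $\lambda(\mathcal N)\le1-\beta$. Otherwise she buys nothing. When offered $S$, she therefore buys $i\in S$ with probability

$$\pi_i(S)=\lambda_i+\beta v_i z(S),\qquad z(S)=\frac1{1+v(S)}. \tag{1}$$

The parameters $\lambda$, $v$ and $\beta$ are all unknown. We write $\pi_A(S)=\sum_{i\in A}\pi_i(S)$ for $A\subseteq S$.

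**Assumption 1.** For a known constant $\kappa\ge3$, we have $\beta\ge1/\kappa$, $v(\mathcal N)\le\kappa$, and $v(\mathcal N\setminus\{i,j\})\ge1/\kappa$ for all $i,j$.

In words, the MNL segment is not negligible, sometimes buys nothing, and is not confined to two products. Individual weights may be arbitrarily small, and no gap between assortments is assumed. Throughout, $C$, $c$ and the constants in $O(\cdot)$ depend only on $\kappa$. Unnumbered constants may change from line to line.

**Regret Minimization.** In each of $T\ge2$ periods, the retailer offers any $S_t\subseteq\mathcal N$ and observes the choice of an independent customer. Define

$$R(S)=\sum_{i\in S}r_i\pi_i(S),\qquad R^*=\max_SR(S),\qquad \operatorname{gap}(S)=R^*-R(S).$$

The regret is $\operatorname{Reg}(T)=\mathbb E\sum_t\operatorname{gap}(S_t)$. The rate we establish is

$$\Phi=\min\{T,\ N^{1/3}T^{2/3},\ (N/\rho)^{2/5}T^{3/5},\ N\sqrt T\}. \tag{2}$$

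## 3 Union-Based Elimination Policy

We first recall why nesting helps. Given a distribution $y$ over assortments, put $x_i=\sum_{S\ni i}y(S)z(S)$ and $x_{ij}=\sum_{S\ni i,j}y(S)z(S)$. The expected revenue is

$$\sum_i r_i\Big[(\beta v_i+\lambda_i)x_i+\lambda_i\sum_jv_jx_{ij}\Big].$$

For $\beta=1$, this is the compact objective of Zhang et al., with $\lambda_i$ in place of their bonus. It increases with $x_{ij}$, and nested assortments attain the bound $x_{ij}\le\min\{x_i,x_j\}$. Applying this observation to two assortments gives the following lemma.

**Lemma 1 (Unions are cheap).** For all $S$ and $S'$,
$$\operatorname{gap}(S\cup S')\le\operatorname{gap}(S)+\operatorname{gap}(S').$$

If $\Phi=T$, any policy attains (2). Otherwise $T\ge N$ and $\Phi\ge\sqrt{NT}$. We call the horizon *short*, *middle* or *long* according to whether the second, third or fourth term attains (2). Set

$$k_0=\lceil\Phi\rceil,\qquad k_\ell=16^\ell k_0,\qquad \xi_\ell=\sqrt{N/k_\ell},\qquad \epsilon=\xi_0 .$$

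Every experiment below is repeated $L=\Theta(\log T)$ times, with $L$ odd. Each statistic is replaced by its coordinatewise median over the repetitions. Within an experiment, all offers of one assortment, over all repetitions, are made consecutively.

**Warm start.** Draw $\lceil2\kappa^6\log T\rceil$ partitions of $\mathcal N$ into three parts, assigning products independently and uniformly. For each partition, offer each of the seven unions of one or more parts $k_0$ times. Appendix B.2 turns these data into estimates $\hat\lambda,\hat v,\hat\beta$ and variance bounds $m_i$.

Let $j_0$ be the largest index with $\hat v(\{1,\dots,j_0-1\})\le r_{j_0}$. From now on we always offer the *core*

$$H=\{1,\dots,j_0\}\cup\{i:r_i\hat\lambda_i\ge\hat v_i\}.$$

Put $\hat u_i=\hat\beta\hat v_i$, $U=\hat u(H)$, $\hat z(S)=1/(1+\hat v(S))$ and $\phi(S)=(1,\hat z(S))^\top$. Each product has an error scale and a design weight,

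$$e_i=\sqrt{m_i/N}+\hat u_i/U,\qquad w_i=m_i+1/N+r_i\hat u_i/U .$$

**Linear model.** For a correction $\Delta=(\Delta^\lambda,\Delta^v,\Delta^\beta)\in\mathbb R^{2N+1}$, let $\Delta^u_i=\hat\beta\Delta^v_i+\hat v_i\Delta^\beta$ and

$$D_i(S;\Delta)=\Delta^\lambda_i+\hat z(S)\Delta^u_i-\hat u_i\hat z(S)^2\Delta^v(S),\qquad \zeta(S;\Delta)=\sum_{i\in H}D_i(S;\Delta). \tag{3}$$

The *prediction* of $\pi_i(S)$ under $\Delta$ is $\hat\lambda_i+\hat u_i\hat z(S)+D_i(S;\Delta)$. The true correction is $\Delta^*=(\lambda-\hat\lambda,v-\hat v,\beta-\hat\beta)$. The initial confidence set is the box

$$\mathcal P_0=\big\{\Delta:\ |\Delta_i^\lambda|,|\Delta_i^v|\le C_1\sqrt{m_i/k_0}\ \ \forall i,\quad |\Delta^\beta|\le C_1/\sqrt{k_0}\big\}.$$

The predicted revenue has the form

$$\alpha^1(S)+\hat z(S)\alpha^2(S)-\hat z(S)^2\alpha^3(S)\alpha^4(S) \tag{4}$$

for four vectors $\alpha^1,\dots,\alpha^4$. Given a confidence set $\mathcal P_\ell$, we take any $\Delta_\ell\in\mathcal P_\ell$ and round the entries of its four vectors to multiples of $1/(NT)$. We call the resulting function $\tilde R_\ell$.

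**Epochs.** Let $\mathcal A_0=\{S:S\supseteq H\}$. The active family of epoch $\ell\ge1$ is

$$\mathcal A_\ell=\Big\{S\in\mathcal A_0:\ \tilde R_{\ell-1}(S)\ge\max_{\mathcal A_0}\tilde R_{\ell-1}-10\eta_{\ell-1}\Big\}.$$

Here $\eta_\ell=C_3\sqrt{\epsilon\xi_\ell/\rho}$ for middle horizons and $\eta_\ell=C_3\sqrt N\xi_\ell$ for long ones. Each epoch has two ingredients.

The first is a distribution $p$ on the unions $\mathcal A_\ell^\cup=\{S\cup S':S,S'\in\mathcal A_\ell\}$. Put $\tau=16^{-\ell}$ and

$$\Sigma_i=\tau I+\sum_{S\ni i}p(S)\phi(S)\phi(S)^\top .$$

We require $p$ to have at most $3N+1$ support points and to satisfy

$$\sum_{i\in S}w_i\,\phi(S)^\top\Sigma_i^{-1}\phi(S)\le4w(\mathcal N)\qquad\forall S\in\mathcal A_\ell^\cup. \tag{5}$$

The second is a list $\mathcal G\subseteq\mathcal A_\ell$ of representatives. For middle horizons, cut the range of $\hat v(S)$ into intervals of length $4^{-\ell}$, and take one active assortment from each occupied interval. For long horizons, take the list that Fact 2 in Appendix A gives for the linear functionals $\{\zeta(S;\cdot):S\in\mathcal A_\ell\}$.

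> **Algorithm 1: Union-Based Elimination**
>
> 1. Run the warm start, and form $H$, $\mathcal P_0$ and $\tilde R_0$.
> 2. If the horizon is short, offer a maximizer of $\tilde R_0$ over $\mathcal A_0$ until time $T$.
> 3. Otherwise, for $\ell=1,2,\dots$ until time $T$:
>    - Compute $\mathcal A_\ell$, $p$ and $\mathcal G$.
>    - Offer each $S\in\operatorname{supp}p\cup\mathcal G$ for $\lceil k_\ell(p(S)+1/N)\rceil$ periods per repetition. Let $\bar\pi$ denote empirical frequencies.
>    - Form the statistics $\bar\pi_H(S)$ for these $S$, and $Y_i=\Sigma_i^{-1/2}\sum_{S\ni i}p(S)\phi(S)\bar\pi_i(S)$ for all $i$.
>    - Let $\mathcal P_\ell$ consist of those $\Delta\in\mathcal P_{\ell-1}$ that predict each $\bar\pi_H(S)$ within $C_2\xi_\ell$ and each coordinate of each $Y_i$ within $C_2\xi_\ell e_i$.

The constants $C_1,C_2,C_3$ are chosen sufficiently large, in that order. If a step is undefined, or the estimates fail part (c) of Lemma 2 below, the policy offers $\mathcal N$ for the remaining periods.

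**Theorem 1 (Regret bound).** Under Assumption 1, Algorithm 1 has $\operatorname{Reg}(T)\le C\,\Phi\log^2T$.

**Theorem 2 (Switches and computation).** Algorithm 1 changes the assortment $O(N\log T)$ times. For short and middle horizons, it runs in time polynomial in $N$ and $T$. For long horizons, a polynomial-time variant has regret $O(N^{3/2}\sqrt T\log^2T)$.

## 4 Regret Analysis

This section gives the steps leading to Theorem 1. The lemmas are proved in Appendix B.

Let $\mathcal E$ be the event that both of the following hold:

- Every computed median is within two standard deviations of its mean. The mean and standard deviation refer to one repetition, conditional on earlier experiments.
- Some partition $(A_1,A_2,A_3)$ in the warm start has $v(A_1)v(A_2)v(A_3)\ge\kappa^{-3}/54$.

We may assume that $k_0$ exceeds a large constant, since otherwise $T\le\Phi^2\le C\Phi$.

**Lemma 2 (Parameter bound).** We have $\mathbb P(\mathcal E)\ge1-2/T$. On $\mathcal E$:

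(a) $\Delta^*\in\mathcal P_0$.

(b) $0\le\hat\lambda_i\le\lambda_i$, $v_i\le\hat v_i$ and $\lambda_i+v_i\le m_i$.

(c) $c(\hat\lambda_i+\hat v_i)\le m_i\le C(\hat\lambda_i+\hat v_i)$, $m(\mathcal N)\le C$ and $\hat\beta\in[1/\kappa,1]$. Each $\hat v_i$ is a positive multiple of $1/k_0$.

The remaining lemmas are stated on $\mathcal E$. The first shows that fixing the core costs nothing and controls the variance of the other products.

**Lemma 3 (The core).** Some optimal assortment $S^*$ contains $H$, and $m_i\le C\hat v_i/\rho$ for $i\notin H$. Moreover,

$$w(\mathcal N)\le C,\qquad r_ie_i\le Cw_i,\qquad Ue_i\le C\sqrt{m_iw_i}. \tag{6}$$

Next, every epoch can be carried out and retains the truth.

**Lemma 4 (Epochs).** Each epoch that starts has a distribution $p$ as required, has $|\mathcal G|\le CN$, and lasts at most $CLk_\ell$ periods. If epoch $\ell$ is completed, then $\xi_\ell\ge\max\{\epsilon^2,1/T\}$ and $\Delta^*\in\mathcal P_\ell$.

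The main step extends accuracy from the $O(N)$ assortments offered to the whole active family. We regard the warm start as epoch $0$.

**Lemma 5 (Uniform accuracy).** We have $|\tilde R_0-R|\le C\epsilon$ on $\mathcal A_0$. For middle and long horizons, if epoch $\ell$ is completed and $0\le j\le\ell$, then $|\tilde R_\ell-R|\le\eta_j$ on $\mathcal A_j$.

**Lemma 6 (Elimination).** For middle and long horizons, if epoch $\ell$ is completed, then $S^*\in\mathcal A_{\ell+1}\subseteq\mathcal A_\ell$. Every member of $\mathcal A_{\ell+1}$ has gap at most $12\eta_\ell$.

We now combine the lemmas. The warm start and the complement of $\mathcal E$ cost at most $Ck_0\log^2T$. For a short horizon, the remaining regret is at most $CT\epsilon\le CN^{1/3}T^{2/3}$.

Otherwise, Lemmas 1 and 6 show that every assortment offered in epoch $\ell$ has gap at most $24\eta_{\ell-1}\le C\eta_\ell$. If the $t$-th period after the warm start lies in epoch $\ell$, then $t\le CLk_\ell$, so $\xi_\ell\le C\sqrt{NL/t}$. Summing over $t$ gives $CN\sqrt{LT}$ for a long horizon. For a middle horizon, it gives

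$$C\sqrt{\epsilon/\rho}\,(NL)^{1/4}T^{3/4}=CL^{1/4}(N/\rho)^{1/2}T^{3/4}k_0^{-1/4}\le CL^{1/4}\Phi .$$

This proves Theorem 1.

## 5 Lower Bounds

Every term of (2) is necessary.

**Theorem 3 (Minimax lower bound).** Let $N\ge4$ and $0<\rho\le1/8$. For every policy, some instance satisfying Assumption 1 has $\operatorname{Reg}(T)\ge c\,\Phi$.

When $\rho$ is constant and the horizon is middle, the hard instances have $\lambda(\mathcal N)=O((N/T)^{1/5})$. A vanishing share of loyal customers is thus enough to change the rate.

The policy needs to be allowed to offer unions. Without this freedom the exponent $3/5$ is out of reach.

**Theorem 4 (Cardinality limit).** Let $N\ge5$ be odd and $\rho=1/8$. Restrict both the policy and the benchmark to $|S|\le(N+3)/2$. For every policy, some instance satisfying Assumption 1 has

$$\operatorname{Reg}(T)\ge c\min\{T,\ N^{1/3}T^{2/3},\ N\sqrt T\}.$$

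## 6 Conclusion

We determined the minimax regret of assortment selection under a mixture of MNL and independent demand, up to logarithmic factors. The nested structure that makes the model easy to optimize also makes it cheaper to learn. We have not determined the optimal dependence on $\kappa$, or whether the rate $N\sqrt T$ can be attained in polynomial time. Adding inventory constraints is another natural question.

## Appendix A: Some Important Facts

**Fact 1 (Median of means).** Consider $L$ independent copies of a random variable with standard deviation $s$. Their median is within $2s$ of the mean with probability at least $1-e^{-L/8}$.

Indeed, each copy misses with probability at most $1/4$ by Chebyshev's inequality. Hoeffding's inequality then bounds the chance that half of them miss.

**Fact 2 (Volumetric spanners; Hazan and Karnin, 2016; Bhaskara et al., 2023).** A finite set of vectors spanning a space of dimension $d$ has a list of $2d$ members, possibly repeated, with the following property. Every member is a linear combination of the list whose coefficient vector has Euclidean norm at most $1$.

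To see this, work in the span and choose the list to maximize $\det M$, where $M=\sum_jx_jx_j^\top$. Some $x_j$ has $x_j^\top M^{-1}x_j\le1/2$. Replacing it by a member $y$ multiplies the determinant by at least $(1+y^\top M^{-1}y)/2$. Hence $y^\top M^{-1}y\le1$, and the coefficients $x_j^\top M^{-1}y$ have the required norm.

**Fact 3 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** For such a set, polynomially many calls to a linear optimization oracle find $d$ members that express every member with coefficients in $[-2,2]$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $b_i=r_i\lambda_i$ and

$$F(S)=-(1+v(S))\operatorname{gap}(S)=(b(S)-R^*)(1+v(S))+\beta\sum_{i\in S}r_iv_i .$$

The only term that is not affine in the indicator of $S$ is $b(S)v(S)$. Therefore

$$F(S\cup S')+F(S\cap S')-F(S)-F(S')=b(S\setminus S')v(S'\setminus S)+b(S'\setminus S)v(S\setminus S')\ge0 .$$

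Since $F(S\cap S')\le0$, we get $-F(S\cup S')\le-F(S)-F(S')$. Divide by $1+v(S\cup S')$, which is at least both $1+v(S)$ and $1+v(S')$. ∎

### B.2 Proof of Lemma 2

**The event.** By Assumption 1, the sum of $v_iv_jv_k$ over ordered triples of distinct products is at least $\kappa^{-3}$. So $v(A_1)v(A_2)v(A_3)$ has mean at least $\kappa^{-3}/27$. It never exceeds $\kappa^3/27$, so it is at least $\kappa^{-3}/54$ with probability at least $\kappa^{-6}/2$. All partitions fail with probability at most $1/T$.

The number of statistics is polynomial in $T$. Fact 1 and a union bound give $\mathbb P(\mathcal E)\ge1-2/T$.

**Aggregate parameters.** Write $W(A)=1+v(A)$. For disjoint unions of parts $A$ and $B$, equation (1) gives

$$d(A,B):=\pi_A(A)-\pi_A(A\cup B)=\frac{\beta\,v(A)v(B)}{W(A)W(A\cup B)} .$$

On $\mathcal E$, each $d(A,B)$ is estimated within $2/\sqrt{k_0}$. Also, some partition has all its values $d(A,B)$ bounded below by a positive constant.

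Select the partition whose smallest estimated value is largest. Since $k_0$ is large, all its true values are at least $c$. Hence each of its parts has weight at least $c$.

For $A\in\{A_1,A_2,A_1\cup A_2\}$, let $q_A=d(A_3,A)/d(A,A_3)=W(A)/W(A_3)$. Then

$$\frac1{W(A_3)}=q_{A_1}+q_{A_2}-q_{A_1\cup A_2},\qquad W(A)=q_AW(A_3).$$

These identities determine the three part weights, and the formula for $d(A_1,A_2)$ then determines $\beta$. They use a bounded number of arithmetic operations on bounded quantities, with all divisors at least $c$. Substituting the estimates therefore recovers $\beta$, $z(\mathcal N)$ and each $z(A_a)$ within $C/\sqrt{k_0}$. Let $\hat\beta$ be the estimate of $\beta$ clipped to $[1/\kappa,1]$.

**Individual products.** Let $m_i=2\kappa(1+\kappa)\big(\bar\pi_i(\mathcal N)+3/k_0\big)$. We have

$$\frac{\lambda_i+v_i}{\kappa(1+\kappa)}\le\pi_i(S)\le\lambda_i+v_i,\qquad |\bar\pi_i(S)-\pi_i(S)|\le2\sqrt{\frac{\pi_i(S)}{k_0}}\le\frac{\pi_i(S)}2+\frac2{k_0}.$$

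It follows that

$$\lambda_i+v_i+1/k_0\le m_i\le C(\lambda_i+v_i+1/k_0). \tag{7}$$

In particular $m(\mathcal N)\le C$, because $k_0\ge N$.

For $i\in A_a$, equation (1) at $S=A_a$ and $S=\mathcal N$ is a linear system in $(\lambda_i,v_i)$. Its determinant has absolute value at least $c$. Solving it with the estimated data gives $\tilde\lambda_i$ and $\tilde v_i$, with errors at most

$$C\big(\sqrt{m_i/k_0}+m_i/\sqrt{k_0}\big)\le s_i:=C_0\sqrt{m_i/k_0},$$

for a suitable $C_0\ge1$. By (7), $1/k_0\le s_i\le C_0m_i$.

Set $\hat\lambda_i=\max\{\tilde\lambda_i-s_i,0\}$. Let $\hat v_i$ be $\tilde v_i+2s_i$ rounded up to a multiple of $1/k_0$. Then

$$\lambda_i-2s_i\le\hat\lambda_i\le\lambda_i,\qquad v_i+s_i\le\hat v_i\le v_i+4s_i .$$

This gives (a), (b) and $\hat\lambda_i+\hat v_i\le Cm_i$. Finally, $\lambda_i+v_i+1/k_0\le\hat\lambda_i+3\hat v_i$, which together with (7) completes (c). ∎

### B.3 Proof of Lemma 3

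Let $\theta(S)=z(S)\sum_{k\in S}r_kv_k\le1$. For $i\notin S$,

$$R(S\cup\{i\})-R(S)=r_i\lambda_i+\beta v_i\,z(S\cup\{i\})\,(r_i-\theta(S)).$$

If $r_i\hat\lambda_i\ge\hat v_i$, this is at least $r_i\lambda_i-v_i\ge0$. If $i\le j_0$, then

$$\sum_{k\in S}v_k(r_k-r_i)\le\hat v(\{1,\dots,j_0-1\})\le r_i .$$

So $\theta(S)\le r_i$, and the difference is again nonnegative. Adding $H$ to an optimal assortment therefore keeps it optimal.

For $i\notin H$ we have $\hat\lambda_i<\hat v_i/\rho$, so $m_i\le C\hat v_i/\rho$.

By the choice of $j_0$, every $i>j_0$ has $r_i<\hat v(\{1,\dots,j_0\})\le\hat v(H)$. Hence $\sum_ir_i\hat v_i\le\hat v(H)(1+\hat v(\mathcal N))\le C\hat v(H)$, which gives $w(\mathcal N)\le C$.

The other bounds in (6) follow from $U\le C$, $\hat u_i\le Cm_i$ and $w_i\ge\max\{m_i,1/N\}$. ∎

### B.4 Proof of Lemma 4

**The design.** Let $f(p)=\sum_iw_i\log\det\Sigma_i$. Suppose that $S$ violates (5), and move $p$ along the segment towards the point mass at $S$.

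The initial derivative of $f$ is the left side of (5) minus $\sum_iw_i\operatorname{tr}(I-\tau\Sigma_i^{-1})$. It is therefore at least $2w(\mathcal N)$. The second derivative is at least $-16w(\mathcal N)/\tau^2$ throughout, since $\|\phi\|^2\le2$ and $\Sigma_i\succeq\tau I$.

A step of length $\tau^2/8$ thus increases $f$ by at least $w(\mathcal N)\tau^2/8$. As $\tau^2\le\det\Sigma_i\le9$, condition (5) holds after $O(\tau^{-2}\log(3/\tau))$ steps.

Fixing all the matrices $\Sigma_i$ and the total mass imposes $3N+1$ linear equations on $p\ge0$. A basic solution has at most $3N+1$ support points and still satisfies (5).

**The length.** An epoch that starts has $k_\ell\le16T$. For a middle horizon, $(N/\rho)^{2/5}T^{3/5}\le N\sqrt T$ implies $T\le N^6$. Hence $k_0\ge N^{2/5}T^{3/5}\ge T/N^2$, and

$$|\mathcal G|\le C4^\ell=C\sqrt{k_\ell/k_0}\le CN .$$

For a long horizon, $|\mathcal G|\le4N+2$. Since $k_\ell\ge N$, the epoch lasts at most $CLk_\ell$ periods. A completed epoch has $k_\ell\le T$, so $\xi_\ell\ge\sqrt{N/T}\ge\max\{N/k_0,1/T\}$.

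**Linearization.** For every $\Delta\in2\mathcal P_0$, Lemma 2(c) and the Cauchy–Schwarz inequality give

$$|\Delta_i^\lambda|+|\Delta_i^v|+|\Delta_i^u|\le C\epsilon\sqrt{m_i/N},\qquad \sum_i\big(|\Delta_i^\lambda|+|\Delta_i^v|+|\Delta_i^u|\big)\le C\epsilon . \tag{8}$$

At $\Delta=\Delta^*$, the difference between $\pi_i(S)$ and its prediction is exactly

$$\Delta^\beta\Delta_i^vz+\Delta_i^u(z-\hat z)+\hat u_i\,z\hat z^2\,\Delta^v(S)^2,$$

where $z$ and $\hat z$ are evaluated at $S$. By (8), its absolute value is at most

$$C\epsilon^2\big(\sqrt{m_i/N}+\hat u_i\big). \tag{9}$$

This is at most $C\epsilon^2e_i$, and its sum over $i$ is at most $C\epsilon^2$.

**The tests.** For every unit vector $a$,

$$\sum_{S\ni i}p(S)\big(a^\top\Sigma_i^{-1/2}\phi(S)\big)^2\le1. \tag{10}$$

For $S\in\operatorname{supp}p$, the frequency $\bar\pi_i(S)$ has variance at most $m_i/(k_\ell p(S))$. Frequencies from different assortments are independent. By (10), each coordinate of $Y_i$ has variance at most $m_i/k_\ell\le\xi_\ell^2e_i^2$. By (9), (10) and Cauchy–Schwarz, its mean is within $C\epsilon^2e_i$ of the prediction under $\Delta^*$.

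Similarly, $\bar\pi_H(S)$ has variance at most $\xi_\ell^2$, and its mean is within $C\epsilon^2$ of the prediction. Since $\epsilon^2\le\xi_\ell$, the vector $\Delta^*$ passes all tests on $\mathcal E$ when $C_2$ is large. ∎

### B.5 Proof of Lemma 5

Let $\Delta=\Delta_\ell-\Delta^*\in2\mathcal P_0$, and suppress $\Delta$ in (3). The four vectors in (4) have bounded $\ell_1$-norms, so rounding changes the predicted revenue by at most $C/T$. By (9),

$$|\tilde R_\ell(S)-R(S)|\le\Big|\sum_{i\in S}r_iD_i(S)\Big|+C\epsilon^2+C/T. \tag{11}$$

By (8), this is at most $C\epsilon$, which proves the claims about $\mathcal A_0$.

Now let $j\ge1$. Take $p,\Sigma_i,\mathcal G,\tau$ from epoch $j$, and put $\xi=\xi_j$ and $h=\xi/\epsilon=4^{-j}=\sqrt\tau$. The last two terms of (11) are at most $C\xi$.

Both $\Delta_\ell$ and $\Delta^*$ pass the tests of epoch $j$. Hence

$$|\zeta(S)|\le C\xi\ \ \text{on }\operatorname{supp}p\cup\mathcal G,\qquad \Big\|\Sigma_i^{-1/2}\sum_{S\ni i}p(S)\phi(S)D_i(S)\Big\|\le C\xi e_i . \tag{12}$$

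**First, we separate each product from the core.** Let

$$\psi_i=(\Delta_i^\lambda,\Delta_i^u)^\top,\qquad \psi_H=\sum_{i\in H}\psi_i,\qquad g_i=\psi_i-\frac{\hat u_i}U\psi_H .$$

By (8), $\|\psi_H\|\le C\epsilon$ and $\|g_i\|\le C\epsilon e_i$. By (3),

$$\zeta(S)=\psi_H^\top\phi(S)-U\hat z(S)^2\Delta^v(S),\qquad D_i(S)=g_i^\top\phi(S)+\frac{\hat u_i}U\zeta(S). \tag{13}$$

The vector in (12) therefore equals

$$\Sigma_i^{1/2}g_i-\tau\Sigma_i^{-1/2}g_i+\frac{\hat u_i}U\,\Sigma_i^{-1/2}\sum_{S\ni i}p(S)\phi(S)\zeta(S).$$

The second term has norm at most $h\|g_i\|\le C\xi e_i$. By (10) and (12), the third has norm at most $C\xi\hat u_i/U\le C\xi e_i$. So $\|\Sigma_i^{1/2}g_i\|\le C\xi e_i$, and

$$|g_i^\top\phi(S)|\le C\xi e_i\,\|\Sigma_i^{-1/2}\phi(S)\| .$$

Combine this with (5), (6) and Cauchy–Schwarz. For all $A\subseteq S\in\mathcal A_j^\cup$, we obtain

$$\sum_{i\in S}r_i|g_i^\top\phi(S)|\le C\xi,\qquad U\sum_{i\in A}|g_i^\top\phi(S)|\le C\xi\sqrt{m(A)}. \tag{14}$$

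Since $\sum_ir_i\hat u_i/U\le w(\mathcal N)\le C$, equations (11), (13) and (14) give

$$|\tilde R_\ell(S)-R(S)|\le C\xi+C|\zeta(S)|\qquad\forall S\in\mathcal A_j. \tag{15}$$

For a long horizon, Fact 2 and (12) give $|\zeta(S)|\le C\sqrt N\xi$, which completes that case.

**Then, for a middle horizon, we use unions.** Fix $S\in\mathcal A_j$ and its representative $S'\in\mathcal G$, so that $|\hat v(S)-\hat v(S')|\le h$. Let $g_{i2}$ be the second coordinate of $g_i$, and let $A=S\setminus S'$. We claim that

$$U\sum_{i\in A}|g_{i2}|\le C\sqrt{\epsilon\xi/\rho}. \tag{16}$$

The set $A$ is disjoint from $H$, so Lemma 3 gives $m(A)\le C\hat v(A)/\rho$.

Suppose first that $\hat v(A)\le2h$. By $\|g_i\|\le C\epsilon e_i$ and (6), the left side of (16) is at most

$$C\epsilon\sqrt{m(A)}\le C\epsilon\sqrt{h/\rho}=C\sqrt{\epsilon\xi/\rho}.$$

Suppose instead that $\hat v(A)>2h$. Then $\hat v(S'\setminus S)\ge\hat v(A)/2$, so $\hat z(S)-\hat z(S\cup S')\ge c\,\hat v(A)$. Both $S$ and $S\cup S'$ contain $A$ and lie in $\mathcal A_j^\cup$. Moreover,

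$$g_{i2}\big(\hat z(S)-\hat z(S\cup S')\big)=g_i^\top\phi(S)-g_i^\top\phi(S\cup S').$$

Applying (14) to both assortments gives

$$U\sum_{i\in A}|g_{i2}|\le\frac{C\xi\sqrt{m(A)}}{\hat v(A)}\le\frac{C\xi}{\sqrt{\rho h}}=C\sqrt{\epsilon\xi/\rho}.$$

This proves (16). Exchanging $S$ and $S'$ gives the same bound for $S'\setminus S$.

**Finally, we compare $S$ with its representative.** By the definition of $g_i$,

$$U\Delta_i^v=Ug_{i2}/\hat\beta+\omega\hat v_i,\qquad\text{where }\ \omega=\Delta^u(H)-U\Delta^\beta/\hat\beta .$$

Since $|\omega|\le C\epsilon$, the two versions of (16) yield

$$U|\Delta^v(S)-\Delta^v(S')|\le C\sqrt{\epsilon\xi/\rho}+C\epsilon h .$$

We also have $|\hat z(S)-\hat z(S')|\le h$, $\|\psi_H\|\le C\epsilon$ and $|\Delta^v(S')|\le C\epsilon$. The first identity in (13) now gives

$$|\zeta(S)-\zeta(S')|\le C\sqrt{\epsilon\xi/\rho}+C\epsilon h .$$

By (12), $|\zeta(S')|\le C\xi$. Also $\epsilon h=\xi\le\sqrt{\epsilon\xi/\rho}$. Hence $|\zeta(S)|\le C\sqrt{\epsilon\xi/\rho}$, and (15) completes the proof when $C_3$ is large. ∎

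### B.6 Proof of Lemma 6

We use induction on $\ell$, starting from $S^*\in\mathcal A_0$.

Let $S\in\mathcal A_j\setminus\mathcal A_{j+1}$ with $j<\ell$. A maximizer of $\tilde R_j$ over $\mathcal A_0$ lies in $\mathcal A_{j+1}\subseteq\mathcal A_j$, so $\max_{\mathcal A_0}\tilde R_j\le R^*+\eta_j$. Hence $\tilde R_j(S)<R^*-9\eta_j$. Lemma 5 and $\eta_j\ge2\eta_\ell$ then give

$$\tilde R_\ell(S)<R^*-7\eta_j\le R^*-14\eta_\ell\le\tilde R_\ell(S^*)-13\eta_\ell .$$

So $S\notin\mathcal A_{\ell+1}$, which proves $\mathcal A_{\ell+1}\subseteq\mathcal A_\ell$.

Consequently $\max_{\mathcal A_0}\tilde R_\ell$ is within $\eta_\ell$ of $R^*$. The remaining claims follow from $|\tilde R_\ell-R|\le\eta_\ell$ on $\mathcal A_\ell$. ∎

### B.7 Proof of Theorem 2

The warm start has $O(\log T)$ runs. Each of the $O(\log T)$ epochs has $O(N)$ runs. This bounds the number of switches.

Each $\mathcal P_\ell$ is a polytope with polynomially many constraints, so $\Delta_\ell$ is found by linear programming. Replacing square roots by rational approximations affects only the constants.

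We handle the assortment families by dynamic programming over rounded sums, as in Désir, Goyal and Zhang (2022). By (4), $\tilde R_\ell(S)$ depends only on the five sums $\hat v(S),\alpha^1(S),\dots,\alpha^4(S)$. Each takes polynomially many values. Processing the products one at a time finds all attainable tuples and an assortment for each. This yields a maximizer of $\tilde R_\ell$, a description of $\mathcal A_{\ell+1}$, and the representatives for a middle horizon.

To find a violation of (5), track these sums for both $S$ and $S'$, together with $\hat v(S\cup S')$. For each fixed final value of $\hat v(S\cup S')$, the left side of (5) is additive over products, so the dynamic program can maximize it. The procedure in Appendix B.4 takes polynomially many steps because $1/\tau\le16T$.

For a long horizon, use Fact 3 in place of Fact 2. Its oracle is the same dynamic program, since $\zeta(S;\Delta)$ is affine in the indicator of $S$ once $\hat v(S)$ is fixed. Then (12) gives $|\zeta(S)|\le CN\xi$. The analysis with $\eta_\ell=C_3N\xi_\ell$ gives the stated regret. ∎

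## Appendix C: Proofs of the Lower Bounds

### C.1 A common family

Let $\beta=1/2$. Three *premium* products have price $1$, weight $1/3$ and no independent demand. The other $n=N-3$ products have price $r\in[\rho,1/8]$. For $\sigma\in\{\pm1\}^n$, their parameters are

$$v_i=\frac\mu n(1-\gamma\sigma_i),\qquad \lambda_i=q-\frac{z_0v_i}2,\qquad\text{so that}\quad \pi_i(S)=q+\frac{v_i}2\big(z(S)-z_0\big).$$

We will always choose $\mu\le1/8$, $\gamma\le1$, $z_0\le1/2$, $\mu\le nq\le1/4$ and $rnq\le1/32$. Then the instance is valid, Assumption 1 holds, $\lambda_i\ge q/2$ and $z(S)\ge1/3$.

**Revenue.** The premium products alone earn $1/4$. An assortment that misses one of them earns at most $rnq+\frac12\cdot\frac25$, so its gap exceeds $1/60$.

Offering all premium products and a set $X$ of the others earns $rq|X|+\chi(v(X))$, where

$$\chi(x)=\frac{1+rx}{2(2+x)}-\frac{rz_0x}2,\qquad -\chi'(x)=\frac{1-2r}{2(2+x)^2}+\frac{rz_0}2. \tag{17}$$

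Write $X^*=\{i:\sigma_i=1\}$. For any assortment $S$, let $X$ denote its non-premium part.

**Information.** Let $\sigma'$ differ from $\sigma$ in at most two coordinates, and put $\delta=2\mu\gamma/n$. Primes denote quantities under $\sigma'$. For any $S$ we have $|z-z'|\le2\delta$. The outcomes behave as follows.

- An unchanged product has $|\pi_j-\pi_j'|\le\delta v_j$ and $\pi_j'\ge v_j/6$.
- A changed product has $|\pi_i-\pi_i'|\le\delta|z-z_0|+\delta v_i'$ and $\pi_i'\ge\max\{q/2,v_i'/6\}$.
- The no-purchase probability is at least $1/6$ and changes by at most $C\delta$.

Bound the Kullback–Leibler divergence of one period by the $\chi^2$-divergence, and apply the chain rule. The laws of the whole history satisfy

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma'})\le C\delta^2\Big(T+\frac1q\,\mathbb E_\sigma\sum_t\big(z(S_t)-z_0\big)^2\Big). \tag{18}$$

Suppose that this is at most $1/2$ and that $\sigma_i\ne\sigma_i'$. By Pinsker's inequality, in every period the probabilities of $i\in X_t\triangle X^*$ under the two instances sum to at least $1/2$.

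### C.2 Proof of Theorem 3

Take $z_0=1/2$, $\gamma=8\mu$ and $q=\mu/(8rn)$, with $\mu\le r$. By (17), $-\chi'\in[1/8-\mu/4,\,1/8]$ on $[0,2\mu]$.

When all premium products are offered, adding product $i$ therefore changes revenue by $rq-v_i/8=\sigma_i\mu^2/n$, up to an error of at most $\mu^2/(2n)$. Together with the gap for missing a premium product, this gives

$$\operatorname{gap}(S)\ge\frac{\mu^2}{2n}|X\triangle X^*|\qquad\text{for all }S. \tag{19}$$

If $S$ contains all premium products, then $|z(S)-z_0|\le\mu/2$. Hence $(z(S)-z_0)^2\le\mu^2+60\operatorname{gap}(S)$ for every $S$.

Suppose that the regret is at most $\mu^2T$ for every $\sigma$, since otherwise the bound below already holds. Then (18) is at most

$$C\Big(\frac{\mu^4T}{n^2}+\frac{r\mu^5T}n\Big).$$

This is at most $1/2$ if we choose

$$\mu=c\min\big\{r,\ (n^2/T)^{1/4},\ (n/(rT))^{1/5}\big\}$$

with $c$ small. For uniformly random $\sigma$, each product then lies in $X_t\triangle X^*$ with probability at least $1/4$. By (19), some $\sigma$ has regret at least

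$$\frac{\mu^2T}8\ge c\min\big\{r^2T,\ n\sqrt T,\ (n/r)^{2/5}T^{3/5}\big\}. \tag{20}$$

It remains to choose $r$. Let $r_0=(n/T)^{1/6}$.

- If $r_0\le\rho$, take $r=\rho$. Then $r^2T\ge n^{1/3}T^{2/3}$.
- If $\rho<r_0\le1/8$, take $r=r_0$. The first and third terms in (20) both equal $n^{1/3}T^{2/3}$.
- If $r_0>1/8$, take $r=1/8$. All three terms are at least $cT$.

Since $n\ge N/4$, the bound (20) is at least $c\,\Phi$ in each case. ∎

### C.3 Proof of Theorem 4

Now $n$ is even. Pair the non-premium products, and allow only vectors $\sigma$ with opposite signs in each pair. Take $r=\mu=1/8$, $q=2\mu/n$ and $z_0=1/(2+\mu/2)$. By (17), $-\chi'\in[1/16,1/8]$ on $[0,2\mu]$.

Consider a feasible assortment containing all premium products. Write $|X|=n/2-f$ with $f\ge0$, and let $b=|X\setminus X^*|$. Then

$$v(X^*)-v(X)=\frac\mu n\big((1-\gamma)f-2\gamma b\big).$$

By the mean value theorem, the revenue falls short of that for $X^*$ by at least $(f+\gamma b)/(64n)$. Also $|X\triangle X^*|=f+2b$ and $|v(X)-\mu/2|\le f/n+\gamma$.

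Using the gap for missing a premium product as well, every feasible $S$ satisfies

$$\operatorname{gap}(S)\ge\frac{\gamma}{128n}|X\triangle X^*|,\qquad \big(z(S)-z_0\big)^2\le C\big(\gamma+\operatorname{gap}(S)\big).$$

Suppose that the regret is at most $\gamma T$ for every allowed $\sigma$, since otherwise the bound below already holds. When one pair is flipped, (18) is at most $C(\gamma^2T/n^2+\gamma^3T/n)$. This is at most $1/2$ for

$$\gamma=c\min\{1,\ n/\sqrt T,\ (n/T)^{1/3}\}.$$

Averaging over $\sigma$ as before, some instance has regret at least $\gamma T/512$, which is the stated bound. ∎
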